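\documentclass[12pt]{article}
\usepackage{latexsym,mathrsfs,amssymb,amsmath,cite}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}

\def \ep{\hbox{ }\hfill$\Box$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}

\begin{document}
\title{On the $Q$-Property of Polynomial $P_0$-Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
By a theorem of Aganagi\'c and Cottle, a $P_0$-matrix is a $Q$-matrix if and only if it is an $R_0$-matrix. Huang, Suo and Wang extended this theorem to strong $P_0$-tensors, i.e., to homogeneous polynomial $P_0$-functions. In this paper, we establish it without homogeneity, in the following form. Let $F$ be a polynomial $P_0$-function on $\R^n$, with translates $F_b(x):=F(b+x)-F(b)$. Then all the $F_b$ have the $Q$-property if and only if they all have the $R_0$-property, and this happens exactly when $\|\min\{x,F(x)\}\|$ is coercive. The $R_0$-condition is local, so global solvability is characterized without any assumption at infinity. In particular, a polynomial complementarity problem is solvable whenever the Jacobian at every point of $\R^n$ is both a $P_0$-matrix and a $Q$-matrix. We also prove the counterpart for equations: every surjective polynomial $P_0$-function on $\R^n$ is a homeomorphism. Examples show that the translates cannot be omitted, and that both directions of the equivalence fail for smooth $P_0$-functions.
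\vspace{3mm}

\noindent {\bf Key words:}\hspace{2mm} $Q$-property, $R_0$-property, $P_0$-function, polynomial complementarity problem, strong $P_0$-tensor \vspace{3mm}

\noindent {\bf Mathematics Subject Classifications (2020):}\hspace{2mm} 90C33, 14P25, 15A69, 47H11.
\end{abstract}

\section{Introduction}

\hspace{4mm} Given a continuous map $F:\R^n\to\R^n$ and a vector $q\in\R^n$, the nonlinear complementarity problem \cite{fp}, denoted by NCP$(q,F)$, asks for $x\in\R^n$ with
$$
x\geq 0,\quad F(x)+q\geq 0,\quad x^T(F(x)+q)=0.
$$
When $F(x)=Ax$, this is the linear complementarity problem \cite{cps}. The matrix $A$ is called a {\it $Q$-matrix} if the problem is solvable for every $q$, and an {\it $R_0$-matrix} if $x=0$ is its only solution for $q=0$. Aganagi\'c and Cottle \cite{ac} proved that these two properties coincide for {\it $P_0$-matrices}, i.e., matrices whose principal minors are all nonnegative. Thus, within this class, existence for all data is equivalent to uniqueness for the most degenerate data.

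Song and Qi \cite{sq} carried the classes $Q$ and $R_0$ over to tensors, which correspond to homogeneous polynomial maps $F(x)=\mathscr{A}x^{m-1}$. Huang, Suo and Wang \cite{hsw} found that the equivalence fails for the earlier notions of $P_0$-tensor, but holds when $F$ is a $P_0$-function on $\R^n$. They called such tensors {\it strong $P_0$-tensors}. Their proof rescales a solution, and so depends on homogeneity.

In this paper, we determine what the theorem becomes for an arbitrary polynomial $P_0$-function on $\R^n$. In Section 2, we collect the definitions and the topological and algebraic tools.

Recall that the standard existence theorems for nonlinear problems control $F$ at infinity. They assume coercivity or a uniform $P$-property \cite{more}, uniform bounds on the principal minors of the Jacobian \cite{mk}, or an asymptotic $R_0$-condition \cite{ch}. For polynomial maps, Gowda \cite{gowda} assumes that the leading form is an $R_0$-tensor of nonzero degree. In Section 3, we give a condition which is local, and which is necessary as well as sufficient for solvability on all translates of the orthant. Put
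$$
F_b(x):=F(b+x)-F(b),\qquad b\in\R^n.
$$
Our main result, Theorem \ref{main}, says that, for a polynomial $P_0$-function on $\R^n$, NCP$(q,F_b)$ is solvable for all $b$ and $q$ if and only if zero is an isolated solution of NCP$(0,F_b)$ for all $b$. Both conditions are equivalent to the coercivity of the natural residual $\|\min\{x,F(x)\}\|$.

Recall that an injective polynomial map from $\R^n$ to itself is surjective, by a theorem of Bia{\l}ynicki-Birula and Rosenlicht \cite{br}; Pham and Nguyen \cite{pn} have applied this fact to complementarity problems. One direction of Theorem \ref{main} is a statement of the same kind, although the maps it covers need not be injective and the problems may have infinitely many solutions. In Section 4, we prove the analogue of the other direction for equations: a polynomial $P_0$-function takes each interior point of its range exactly once. Hence surjectivity and injectivity are equivalent in this class.

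In Section 5, we deduce a solvability criterion in terms of Jacobian matrices, together with a generic converse, and we characterize the strong $P$-tensors \cite{bhw} among the strong $P_0$-tensors. Section 6 contains the conclusions.

Throughout, $[n]:=\{1,\ldots,n\}$, $e$ is the vector of ones, and $\id$ is the identity map. Inequalities and minima of vectors are taken componentwise, and $x_S$ is the subvector of $x$ indexed by $S$. The sets $H^{-1}(z)$ are the {\it fibres} of a map $H$. A continuous map $H$ is {\it proper} if $\|H(x)\|\to\infty$ as $\|x\|\to\infty$. All $P_0$-functions are defined on the whole space.

\section{Preliminaries}

\hspace{4mm} In this section, we introduce the function classes, recall some facts of real algebraic geometry, and derive four lemmas.

\begin{Definition}\label{defp0}
A map $F:\R^n\to\R^n$ is a {\bf $P_0$-function} iff for all $x\neq y$ there is an index $i$ with
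$$
x_i\neq y_i\quad\mbox{and}\quad (x_i-y_i)(F_i(x)-F_i(y))\geq 0.
$$
It is a {\bf $P$-function} iff the last inequality can always be made strict.
\end{Definition}

These classes are due to Mor\'e and Rheinboldt \cite{mr}. We call $(x,y)$ a {\it reversing pair} if $x\neq y$ and $(x_i-y_i)(F_i(x)-F_i(y))<0$ whenever $x_i\neq y_i$. Thus $F$ is a $P_0$-function iff it has no reversing pair.

\begin{Definition}\label{defq}
Let $F:\R^n\to\R^n$ be continuous with $F(0)=0$. We write
\begin{itemize}
\item[(i)] $F\in Q$ iff NCP$(q,F)$ has a solution for every $q\in\R^n$;
\item[(ii)] $F\in R_0$ iff zero is the only solution of NCP$(0,F)$;
\item[(iii)] $F\in R$ iff zero is the only solution of NCP$(te,F)$ for every $t\geq0$;
\item[(iv)] $F\in ER$ iff zero is the only solution of NCP$(0,F+t\,\id)$ for every $t\geq0$.
\end{itemize}
\end{Definition}

A real tensor $\mathscr{A}=(a_{i_1\cdots i_m})$ of order $m\geq 2$ and dimension $n$ defines the map
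$$
F_i(x)=(\mathscr{A}x^{m-1})_i:=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.
$$
For this map, Definition \ref{defq} gives the four tensor classes studied in \cite{hsw}. The tensor is a {\it strong $P_0$-tensor} ({\it strong $P$-tensor}) if $F$ is a $P_0$-function ($P$-function) on $\R^n$.

We use the basic theory of semialgebraic sets \cite[Chapters 2 and 9]{bcr} freely. Such a set has finitely many connected components, has the same dimension as its Zariski closure, and can be triangulated if it is compact. A semialgebraic map does not raise dimension, and lowers it if all its nonempty fibres are infinite. We also need the following results.

\begin{Proposition}\label{known}
Let $V\subseteq\R^n$ be a real algebraic set.
\begin{itemize}
\item[(i)] For every $x\in V$, the local Euler characteristic $\chi(V,V\setminus\{x\})$ is odd.
\item[(ii)] Let $\dim V=k<n$, and let $V$ be a $k$-dimensional submanifold near $p\in V$. Let $\Delta$ be a closed affine $(n-k)$-disc centred at $p$, transversal to $V$ at $p$, with $\Delta\cap V=\{p\}$. Then the inclusion $\partial\Delta\to\R^n\setminus V$ is not homotopic to a constant map.
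\item[(iii)] An injective polynomial map from $\R^n$ to $\R^n$ is surjective.
\item[(iv)] A differentiable map $F:\R^n\to\R^n$ is a $P_0$-function iff $F'(x)$ is a $P_0$-matrix for every $x$.
\end{itemize}
\end{Proposition}

Part (i) is Sullivan's theorem \cite{sullivan}; see also \cite[Chapter 11]{bcr}. Part (ii) follows from the theorem of Borel and Haefliger \cite{bh} that $V$ carries a fundamental class modulo $2$ with closed support. Indeed, a null-homotopy glued to $\Delta$ would give a compact cycle in $\R^n$ whose intersection number with this class is $1$, although every such cycle bounds. Parts (iii) and (iv) are from \cite{br} and \cite{mr}, respectively.

The next two lemmas are essentially known from the theory of weakly univalent maps; see \cite{fk,gs,rg} and \cite[Section 3.6]{fp}. We prove them in the form that we need.

\begin{Lemma}\label{basic}
Let $F$ be a continuous $P_0$-function.
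\begin{itemize}
\item[(i)] If each $\varphi_i:\R^2\to\R$ is continuous and nondecreasing in both arguments, then the map with components $\varphi_i(x_i,F_i(x))$ is a continuous $P_0$-function.
\item[(ii)] For every $\varepsilon>0$, $F+\varepsilon\,\id$ is a homeomorphism of $\R^n$ onto itself.
\end{itemize}
\end{Lemma}
{\bf Proof.} In (i), the index given by Definition \ref{defp0} for $F$ also serves for the new map.

For (ii), two distinct points with the same image would form a reversing pair for $F$, so the map is injective. Let $\|x^k\|\to\infty$. Passing to a subsequence, we may assume that $|x^k_j|\to\infty$ for $j$ in a nonempty set $J$, and that the other coordinates are bounded. Obtain $y^k$ from $x^k$ by setting the coordinates in $J$ to zero. Along a further subsequence, one index $j\in J$ satisfies $x^k_j(F_j(x^k)-F_j(y^k))\geq0$. Since $(y^k)$ is bounded,
$$
|F_j(x^k)+\varepsilon x^k_j|\geq\varepsilon|x^k_j|-|F_j(y^k)|\to\infty.
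$$
So the map is proper and has closed range. It is open by invariance of domain, and (ii) follows. \ep

\begin{Lemma}\label{stable}
Let $H$ be a continuous $P_0$-function, let $\Omega$ be a bounded open set, and let $z\in H(\Omega)\setminus H(\partial\Omega)$. Then there is $\delta>0$ such that
\begin{itemize}
\item[(i)] $\emptyset\neq H^{-1}(z')\subseteq\Omega$ whenever $\|z'-z\|<\delta$;
\item[(ii)] $H^{-1}(z)$ lies in a contractible subset of $\Omega$;
\item[(iii)] every continuous map $G$ with $\|G-H\|<\delta$ on $\overline{\Omega}$ takes the value $z$ in $\Omega$.
\end{itemize}
Moreover, a continuous $P_0$-function is proper iff all its fibres are nonempty and bounded.
\end{Lemma}
{\bf Proof.} Let $2\delta$ be the distance from $z$ to $H(\partial\Omega)$. Put $H_\varepsilon:=H+\varepsilon\,\id$ and
$$
B_\varepsilon:=\{x:\|H_\varepsilon(x)-z\|<\delta\},
$$
where $\varepsilon>0$ is so small that $\varepsilon\|x\|<\delta$ on $\overline\Omega$. By Lemma \ref{basic}(ii), $B_\varepsilon$ is homeomorphic to a ball. It misses $\partial\Omega$ and contains the nonempty set $H^{-1}(z)\cap\Omega$, so $B_\varepsilon\subseteq\Omega$. Every $x$ with $\|H(x)-z\|<\delta$ belongs to $B_\varepsilon$ for small $\varepsilon$. This proves the inclusion in (i), and also (ii).

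Since $H_\varepsilon$ is a homeomorphism and $H_\varepsilon^{-1}(z)\in\Omega$, we have
$$
\deg(H,\Omega,z)=\deg(H_\varepsilon,\Omega,z)=\pm1.
$$
Homotopy invariance gives (iii), and $G=H+z-z'$ gives the rest of (i).

If $H$ is proper, its range is closed, and it is open by (i); so all fibres are nonempty and bounded. Conversely, if they are, then (i) shows that each point has a neighbourhood with bounded preimage, and hence $H$ is proper. \ep

\vspace{2mm}
Lemma \ref{stable} applies whenever a fibre has a nonempty compact and relatively open subset $K$: take for $\Omega$ a small neighbourhood of $K$. The fibre then equals $K$. In particular, a fibre with an isolated point is a singleton.

The remaining two lemmas are where algebraicity enters.

\begin{Lemma}\label{cycle}
Let $K$ be a compact semialgebraic fibre of a continuous $P_0$-function, and let $b\in K$. If $K\setminus\{b\}$ is a relatively open subset of a real algebraic set, then $K=\{b\}$. In particular, a nonempty compact fibre of a polynomial $P_0$-function is a singleton.
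\end{Lemma}
{\bf Proof.} Triangulate $K$ with $b$ as a vertex. Being a compact polyhedron, $K$ is a retract of a bounded open neighbourhood $\Omega$. By Lemma \ref{stable}(ii), the identity of $K$ factors through a contractible set. So $K$ is contractible, and it suffices to exclude $d:=\dim K\geq1$.

Let $\sigma\neq\{b\}$ be a $(d-1)$-simplex which is a face of exactly $\nu$ simplices of dimension $d$. At a relative interior point of $\sigma$, the local Euler characteristic of $K$ is congruent to $\nu-1$ modulo $2$. Near that point $K$ coincides with an algebraic set, so $\nu$ is even by Proposition \ref{known}(i).

Let $\gamma$ be the sum of all $d$-simplices, with coefficients in $\mathbb{Z}_2$. We have shown that $\partial\gamma=0$ if $d\geq2$, and that $\partial\gamma$ is $0$ or $b$ if $d=1$. The boundary of a $1$-chain has an even number of vertices, so $\partial\gamma=0$ in both cases. Hence the $d$-th homology group of $K$ modulo $2$ is nonzero, which contradicts contractibility. \ep

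\vspace{2mm}
The last lemma is the classical parity principle for real fibres.

\begin{Lemma}\label{parity}
Let $X\subseteq\R^n$ be a real algebraic set of dimension $r$, and let $u:X\to\R^r$ be a polynomial map. If every point of some nonempty open subset of $\R^r$ has exactly one preimage, then $u(X)$ is dense in $\R^r$.
\end{Lemma}
{\bf Proof.} The Zariski closure $X_{\mathbb C}$ of $X$ in $\mathbb{C}^n$ has complex dimension $r$, is invariant under conjugation, and has $X$ as its set of real points. Outside a proper algebraic subset $\Sigma$ of $\mathbb{C}^r$, all fibres of $u:X_{\mathbb C}\to\mathbb{C}^r$ have the same finite cardinality $\nu$. Over $z\in\R^r\setminus\Sigma$, the nonreal points come in conjugate pairs, so the number of real points is congruent to $\nu$ modulo $2$. Since $\R^r\setminus\Sigma$ is dense in $\R^r$, the hypothesis forces $\nu$ to be odd. Thus $\R^r\setminus\Sigma\subseteq u(X)$. \ep

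\section{Equivalent forms of the $Q$-property within the class of polynomial $P_0$-functions}

\hspace{4mm} The following result is due to Aganagi\'c and Cottle \cite{ac} for matrices (without the class $ER$), and to Huang, Suo and Wang \cite{hsw} for tensors.

\begin{Proposition}\label{homog}
If $F(x)=\mathscr{A}x^{m-1}$ is a $P_0$-function, then
$$
F\in R_0\quad\Longleftrightarrow\quad F\in R\quad\Longleftrightarrow\quad F\in ER\quad\Longleftrightarrow\quad F\in Q.
$$
\end{Proposition}

In the homogeneous case, $F\in R_0$ also means that all solution sets are bounded. Two examples show that these statements cannot be transferred verbatim to inhomogeneous maps.

\begin{Example}\label{ex1}
Let $F(x)=(x_1,\,(x_1-1)^2x_2)^T$. Then $F$ is a $P_0$-function and $F\in R_0$, but $F\notin Q$.
\end{Example}

In Definition \ref{defp0}, take $i=1$ if $x_1\neq y_1$, and $i=2$ otherwise. For $q=0$ we get $x_1=0$ and then $x_2=0$. For $q=-e$ we get $x_1=1$ and then $F_2(x)+q_2=-1$, so there is no solution.

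\begin{Example}\label{ex2}
Let $F(x)=(x_1+x_2,\,x_1+x_2,\,g(x)x_3)^T$, where $g(x)=(x_1-1)^2+(x_2-1)^2$. Then $F$ is a $P_0$-function and $F\in Q$, but one of the solution sets is unbounded.
\end{Example}

The $P_0$-property follows as in Example \ref{ex1}, since the $2\times2$ matrix of ones is a $P_0$-matrix. If $q_1\leq q_2$, take $x_1=\max\{-q_1,0\}$ and $x_2=0$. Then $g(x)\geq1$, and $x_3=\max\{-q_3,0\}/g(x)$ completes a solution. The case $q_2\leq q_1$ is symmetric. For $q=(-2,-2,0)^T$, every $(1,1,t)^T$ with $t\geq0$ is a solution.

In both examples, $F$ degenerates at a point other than the origin. This suggests treating all points alike, by means of the translates $F_b$. Note that $(F_b)_{b'}=F_{b+b'}$, and that $F_b\in Q$ for all $b$ iff
\begin{equation}\label{allQ}
\min\{x-a,\,F(x)-c\}=0\quad\mbox{has a solution for all } a,c\in\R^n.
\end{equation}

\begin{Theorem}\label{main}
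Let $F:\R^n\to\R^n$ be a polynomial $P_0$-function. Then the following statements are equivalent.
\begin{itemize}
\item[(a)] $F_b\in Q$ for every $b\in\R^n$.
\item[(b)] $F_b\in R_0$ for every $b\in\R^n$.
\item[(c)] $F_b\in R$ for every $b\in\R^n$.
\item[(d)] $F_b\in ER$ for every $b\in\R^n$.
\item[(e)] For every $b\in\R^n$, zero is an isolated solution of NCP$(0,F_b)$.
\item[(f)] $\|\min\{x,F(x)\}\|\to\infty$ as $\|x\|\to\infty$.
\end{itemize}
If they hold, the solution set of NCP$(q,F)$ is nonempty and compact for every $q$.
\end{Theorem}

The proof introduces the complementarity conditions one at a time. Put $M(x):=x+F(x)$. For $C\subseteq[n]$, define $H^C:\R^n\to\R^n$ by
\begin{equation}\label{HC}
H^C_i(x):=\begin{cases}\min\{x_i,F_i(x)\} & \mbox{if } i\in C,\\ M_i(x) & \mbox{if } i\notin C.\end{cases}
\end{equation}
We write $H^C_b$ for the same map built from $F_b$. By Lemma \ref{basic}, all these maps are $P_0$-functions, and $H^\emptyset=M$ is a homeomorphism. At the other end, $H^{[n]}$ is the map in (f).

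First, we show that (a) and (b) pass information to every $H^C$. Both arguments adapt the sign comparison of \cite{ac,hsw}, and need only continuity.

\begin{Lemma}\label{Qproper}
If a continuous $P_0$-function $F$ satisfies (\ref{allQ}), then $H^C$ is proper for every $C\subseteq[n]$.
\end{Lemma}
{\bf Proof.} Suppose that $\|x^k\|\to\infty$ while $H^C(x^k)$ stays bounded. We may assume that $x^k_i\to\xi_i$ and $F_i(x^k)\to\omega_i$ in $[-\infty,+\infty]$ for all $i$. By (\ref{HC}), each index falls into one of three cases, and we choose real numbers $a_i,c_i$ accordingly.
\begin{itemize}
\item[C1.] $\xi_i=+\infty$ and $\omega_i<+\infty$. Take $a_i=0$ and $c_i>\omega_i$.
\item[C2.] $\xi_i$ is finite and $\omega_i>-\infty$. Take $a_i=\xi_i$ and $c_i<\omega_i$.
\item[C3.] $\xi_i=-\infty$ and $\omega_i=+\infty$. Take $a_i=c_i=0$.
\end{itemize}
Let $y$ satisfy $\min\{y-a,F(y)-c\}=0$. Put $y^k_i:=x^k_i$ if $y_i=\xi_i$, and $y^k_i:=y_i$ otherwise. Then $y^k\to y$, so $F(y^k)\to F(y)$.

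Consider an index with $y_i\neq\xi_i$. In C1 we have $\xi_i>y_i$ and $\omega_i<c_i\leq F_i(y)$. In C2 we have $\xi_i=a_i<y_i$, and hence $\omega_i>c_i=F_i(y)$. In C3 we have $\xi_i<y_i$ and $\omega_i>F_i(y)$. Therefore $(x^k,y^k)$ is a reversing pair for large $k$, a contradiction. \ep

\begin{Lemma}\label{Rzero}
Let $F$ be a continuous $P_0$-function with $F(0)=0$. If $F\in R_0$, then the origin is the only zero of $H^C$, for every $C\subseteq[n]$.
\end{Lemma}
{\bf Proof.} Suppose that $H^C(y)=0$ with $y\neq0$. Put $c_i:=1$ if $y_i>0$, and $c_i:=-1$ otherwise. Apply Lemma \ref{stable}(iii) to $H^{[n]}$ on a small ball around the origin. It gives $\varepsilon>0$ and a point $x$, as close to the origin as we wish, with
$$
\min\{x,F(x)-\varepsilon c\}=0.
$$
If $y_i>0$, then $x_i<y_i$ and $F_i(x)\geq\varepsilon>0\geq F_i(y)$. If $y_i=0\neq x_i$, then $x_i>y_i$ and $F_i(x)=-\varepsilon<0\leq F_i(y)$. If $y_i<0$, then $x_i>y_i$, and $F_i(x)<-y_i=F_i(y)$ because $F(x)$ is close to zero. So $(x,y)$ is a reversing pair, a contradiction. \ep

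\vspace{2mm}
Second, we pass from solvability to uniqueness.

\begin{Proposition}\label{QtoR}
For a polynomial $P_0$-function $F$, (a) implies (b).
\end{Proposition}
{\bf Proof.} Statement (a) is unchanged when $F$ is replaced by $F_b$. So we may assume that $F(0)=0$ and prove that $F\in R_0$. Let $K^C$ be the zero set of $H^C$. It is semialgebraic, contains the origin, and is compact by Lemma \ref{Qproper}. We show by induction on $|C|$ that $K^C=\{0\}$; the case $C=[n]$ is the assertion.

The case $C=\emptyset$ holds because $M$ is injective. Let $C\neq\emptyset$ and $x\in K^C$. If $x_i=F_i(x)=0$ for some $i\in C$, then $x\in K^{C\setminus\{i\}}=\{0\}$. Hence
$$
K^C\setminus\{0\}=\{x\in V: M_i(x)>0\mbox{ for all } i\in C\},
$$
where $V$ is the algebraic set defined by $x_iF_i(x)=0$ for $i\in C$ and $M_i(x)=0$ for $i\notin C$. The right-hand side is relatively open in $V$, so $K^C=\{0\}$ by Lemma \ref{cycle}. \ep

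\vspace{2mm}
Third, we pass from uniqueness to the behaviour at infinity. This is the main step.

\begin{Proposition}\label{RtoP}
If a polynomial $P_0$-function $F$ satisfies (b), then $H^C$ is proper for every $C\subseteq[n]$.
\end{Proposition}
{\bf Proof.} We use induction on $|C|$. The map $H^\emptyset=M$ is proper. Let $C\neq\emptyset$, and assume that $H^{C\setminus\{i\}}$ is proper for every $i\in C$. Then, for any sequence $(x^k)$,
\begin{equation}\label{escape}
\|x^k\|\to\infty,\ \ H^C(x^k)\mbox{ bounded}\quad\Longrightarrow\quad M_i(x^k)\to+\infty\ \mbox{ for all } i\in C.
\end{equation}
Indeed, $M_i(x^k)\geq 2H^C_i(x^k)$ is bounded below. If it were bounded along a subsequence, then so would be $H^{C\setminus\{i\}}(x^k)$.

Put $D:=[n]\setminus C$. For $d\in\R^D$, let
$$
X_d:=\{x\in\R^n: M_D(x)=d\},
$$
with $X_d=\R^n$ if $D=\emptyset$. This is an algebraic set, and $M_C$ maps it bijectively onto $\R^C$. So it is nonempty and has dimension $|C|$.

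We claim that the restriction of $H^C$ to each $X_d$ is proper. Suppose, to the contrary, that $x^k\in X:=X_d$, $\|x^k\|\to\infty$, and $H^C(x^k)$ is bounded. Passing to a subsequence, we may assume that for each $i\in C$ the minimum defining $H^C_i(x^k)$ is always attained by the same one of the polynomials $x_i$ and $F_i(x)$. Call that polynomial $u_i$ and the other one $v_i$. This defines polynomial maps $u,v:\R^n\to\R^C$ with $u+v=M_C$. By (\ref{escape}), along a further subsequence,
$$
u(x^k)\to z\in\R^C,\qquad v_i(x^k)\to+\infty\quad\mbox{for all } i\in C.
$$
We reach a contradiction in three steps.

{\it Step 1. The set $u(X)$ is not dense in $\R^C$.} Suppose that $y\in X$ satisfies $u(y)>z$. For large $k$ and every $i\in C$,
$$
(y_i-x^k_i)(F_i(y)-F_i(x^k))=(u_i(y)-u_i(x^k))(v_i(y)-v_i(x^k))<0.
$$
For $i\in D$, the left-hand side equals $-(y_i-x^k_i)^2$, because $M_i(y)=M_i(x^k)$. So $(y,x^k)$ is a reversing pair, which is impossible. Thus $u(X)$ misses the open set $\{z':z'>z\}$.

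{\it Step 2. Every connected component of a nonempty fibre of $u|_X$ is unbounded.} Let $P$ be the map with components $u_i$ for $i\in C$ and $M_i$ for $i\in D$. It is a polynomial $P_0$-function by Lemma \ref{basic}(i), and
$$
X\cap u^{-1}(z')=P^{-1}(z',d).
$$
Suppose that this fibre has a bounded component. That component is compact and relatively open, since the fibre is closed and has finitely many components. By Lemma \ref{stable}(i), the fibres $P^{-1}(z'',d)$ are nonempty and compact for all $z''$ near $z'$. By Lemma \ref{cycle}, they are singletons. Lemma \ref{parity} now shows that $u(X)$ is dense, contrary to Step 1.

{\it Step 3. There are $b,y\in X$ with $u(y)=u(b)$ and $v(y)>v(b)$.} Choose $\rho$ with $\|u(x^k)\|\leq\rho$ for all $k$, and put
$$
W:=\{x\in X:\|u(x)\|\leq\rho,\ v(x)\geq0\},\qquad W_0:=\{x\in W:\min_{i\in C}v_i(x)=0\}.
$$
The map $H^C$ is bounded on $W$. By (\ref{escape}), all the $v_i$ tend to $+\infty$ along any sequence in $W$ which tends to infinity. In particular, $W_0$ is bounded. So we can fix $k$ such that $v(x^k)>0$ and $v(x^k)>v(x)$ for all $x\in W_0$. Let $\Gamma$ be the connected component of $x^k$ in its fibre of $u|_X$.
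\begin{itemize}
\item If $\Gamma$ meets $W_0$, take $b\in\Gamma\cap W_0$ and $y:=x^k$.
\item If $\Gamma$ does not meet $W_0$, then $\min_i v_i$ has no zero on $\Gamma$. It is therefore positive on $\Gamma$, and $\Gamma\subseteq W$. As $\Gamma$ is unbounded by Step 2, it contains a point $y$ with $v(y)>v(x^k)$. Take $b:=x^k$.
\end{itemize}

For the points of Step 3, we have $M_D(y)=M_D(b)$ and
$$
\min\{y_i-b_i,\,F_i(y)-F_i(b)\}=\min\{0,\,v_i(y)-v_i(b)\}=0\quad\mbox{for all } i\in C.
$$
So $y-b$ is a nonzero zero of $H^C_b$. Since $F_b\in R_0$, this contradicts Lemma \ref{Rzero}, and the claim is proved.

Each fibre of $H^C$ lies in some $X_d$, and hence is bounded by the claim. For fixed $d$, the set of $z\in\R^C$ such that $(z,d)$ is a value of $H^C$ is nonempty. It is closed by the claim, and open by Lemma \ref{stable}(i), so it is all of $\R^C$. Thus all fibres of $H^C$ are nonempty and bounded, and $H^C$ is proper by Lemma \ref{stable}. \ep

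\vspace{2mm}
\noindent{\bf Proof of Theorem \ref{main}.} Proposition \ref{QtoR} gives (a)$\Rightarrow$(b), and Proposition \ref{RtoP} with $C=[n]$ gives (b)$\Rightarrow$(f).

Assume (f). For any $a,c$, the map $\min\{x-a,F(x)-c\}$ is a $P_0$-function by Lemma \ref{basic}(i). It differs from $\min\{x,F(x)\}$ by a bounded map, so it is proper. By Lemma \ref{stable}, its zero set is nonempty and compact. This proves (a) and the last assertion of the theorem.

Statements (b) and (e) are equivalent because a fibre of $H^{[n]}_b$ with an isolated point is a singleton.

Finally, each of (c) and (d) contains (b) as the case $t=0$. For $t>0$, a nonzero solution $x$ of NCP$(te,F_b)$ or of NCP$(0,F_b+t\,\id)$ would have $(F_b)_i(x)<0$ whenever $x_i>0$. Then $(b+x,b)$ would be a reversing pair for $F$. Hence (b) implies (c) and (d). \ep

\vspace{2mm}
The equivalence of (a) and (f) used only Lemmas \ref{basic}, \ref{stable} and \ref{Qproper}, so it holds for every continuous $P_0$-function. In contrast, both implications between (a) and (b) fail for smooth functions, already when $n=1$.

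\begin{Example}\label{ex3}
(i) The function $F(x)=\arctan x$ satisfies (b), but not (a). (ii) Let $F:\R\to\R$ be smooth, nondecreasing, surjective, and zero on $[0,1]$. Then $F$ satisfies (a), but not (b).
\end{Example}

In (i), $F$ is strictly increasing, while NCP$(-2,F)$ is infeasible. In (ii), the function $\min\{x-a,F(x)-c\}$ changes sign for all $a,c$, while every $x\in[0,1]$ solves NCP$(0,F)$.

\section{Solvability and uniqueness for polynomial $P_0$-equations}

\hspace{4mm} If the orthant is replaced by the whole space, the complementarity problem becomes the equation $F(x)+q=0$. Statement (a) then says that $F$ is surjective, and (b) says that $F$ is injective. Proposition \ref{known}(iii) gives one implication between them. In this section, we prove the other one for $P_0$-functions, in a local form.

The argument of Lemma \ref{Qproper} is not available here, since there are no lower bounds to move. We use the fundamental class of an algebraic set instead, in the spirit of Borel's proof \cite{borel} that injective endomorphisms are surjective.

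\begin{Theorem}\label{interior}
Let $F$ be a polynomial $P_0$-function. Then every interior point of $F(\R^n)$ has exactly one preimage.
\end{Theorem}
{\bf Proof.} Let $U_0$ be the set of points whose fibre is nonempty and compact. By Lemma \ref{cycle}, these fibres are singletons. By Lemma \ref{stable}(i), $U_0$ is open and $F^{-1}:U_0\to\R^n$ is continuous. Let $U\subseteq F(\R^n)$ be an open ball, and suppose that the semialgebraic set $Z:=U\setminus U_0$ is nonempty.

Put $E:=F^{-1}(Z)$ and $k:=\dim E$. Every fibre over $Z$ is unbounded, so $\dim Z\leq k-1$. Let $V$ and $Z'$ be the Zariski closures of $E$ and $Z$. Since $F^{-1}(Z')$ is an algebraic set containing $E$, we have
\begin{equation}\label{contract}
F(V)\subseteq Z',\qquad \dim V=k,\qquad \dim Z'\leq k-1.
\end{equation}
Moreover $k<n$, for otherwise $U\subseteq F(\R^n)\subseteq Z'$.

The points near which $V$ is not a $k$-dimensional submanifold form a subset of $V$ of dimension less than $k$. Choose $p\in E$ outside this subset. Let $\Delta$ be a disc as in Proposition \ref{known}(ii), so small that $F(\Delta)\subseteq U$. As $\partial\Delta$ misses $E$, we have $F(\partial\Delta)\subseteq U_0$.

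By compactness, for every sufficiently small $w\in\R^n$ we have $F(\Delta)+w\subseteq U$, and
$$
g_s(x):=F^{-1}(F(x)+sw),\qquad x\in\partial\Delta,\quad 0\leq s\leq1,
$$
is a well-defined homotopy in $\R^n\setminus V$ which starts at the inclusion. The set $Z'-F(\Delta)$ has dimension at most $(k-1)+(n-k)=n-1$, so we can choose such a $w$ outside it. Then
$$
F(\Delta)+w\subseteq U\setminus Z'\subseteq U_0.
$$
Thus the formula for $g_1$ defines a continuous map on the whole of $\Delta$, and this map avoids $V$ by (\ref{contract}). The inclusion of $\partial\Delta$ is therefore homotopic to a constant in $\R^n\setminus V$, contrary to Proposition \ref{known}(ii). Hence $U\subseteq U_0$. \ep

\begin{Theorem}\label{equations}
For a polynomial $P_0$-function $F$, the following statements are equivalent: (i) $F$ is surjective; (ii) $F$ is injective; (iii) $F$ is a homeomorphism of $\R^n$ onto itself; (iv) $F$ is proper.
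\end{Theorem}
{\bf Proof.} Theorem \ref{interior} gives (i)$\Rightarrow$(ii). Proposition \ref{known}(iii) and invariance of domain give (ii)$\Rightarrow$(iii). The implication (iii)$\Rightarrow$(iv) is clear, and (iv)$\Rightarrow$(i) follows from Lemma \ref{stable}. \ep

\vspace{2mm}
Neither hypothesis can be dropped from (i)$\Rightarrow$(ii), as Example \ref{ex3}(ii) and the polynomial $x^3-x$ show.

\section{$Q$-matrices, $Q$-tensors and strong $P$-tensors}

\hspace{4mm} In this section, we give three consequences for matrices and tensors.

First, Theorem \ref{main} relates the nonlinear $Q$-property to the linear one. No bound on the Jacobian or on its minors is required.

\begin{Theorem}\label{jacobian}
Let $F:\R^n\to\R^n$ be a polynomial map such that $F'(x)$ is a $P_0$-matrix for every $x\in\R^n$.
\begin{itemize}
\item[(i)] If $F'(x)$ is a $Q$-matrix for every $x\in\R^n$, then (a)--(f) hold. In particular, NCP$(q,F)$ has a nonempty compact solution set for every $q$.
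\item[(ii)] If (a)--(f) hold, then $F'(x)$ is a $Q$-matrix for every $x$ outside a semialgebraic set of dimension less than $n$.
\end{itemize}
\end{Theorem}
{\bf Proof.} By Proposition \ref{known}(iv), $F$ is a $P_0$-function. By the theorem of Aganagi\'c and Cottle, $F'(x)$ is a $Q$-matrix iff it is an $R_0$-matrix.

(i) Suppose that NCP$(0,F_b)$ has nonzero solutions $x^k\to0$. Divide $\min\{x^k,F_b(x^k)\}=0$ by $\|x^k\|$ and pass to a subsequence. We obtain a unit vector $h$ with $\min\{h,F'(b)h\}=0$, so $F'(b)$ is not an $R_0$-matrix. This contradiction proves (e).

(ii) The set of points where $F'(x)$ is not an $R_0$-matrix is semialgebraic. Suppose that it has an interior point. Choose a nonzero solution $h(x)$ of $\min\{h,F'(x)h\}=0$ which depends semialgebraically on $x$. On some nonempty open set, $h$ is smooth and has a constant support $S$. Let $\gamma$ be an integral curve of $h$ in that set, and put $b:=\gamma(0)$. For small $t>0$, the vector $\gamma(t)-b$ is nonnegative with support $S$. The vector
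$$
F(\gamma(t))-F(b)=\int_0^tF'(\gamma(s))h(\gamma(s))\,ds
$$
is nonnegative and vanishes on $S$. So $F_b\notin R_0$, contrary to (b). \ep

\vspace{2mm}
The function $x^3$ shows that the exceptional set in (ii) may be nonempty. Example \ref{ex3}(i) shows that (i) fails for real-analytic maps.

Second, in the homogeneous case the translates impose no additional condition, so Theorem \ref{main} describes the same class as Proposition \ref{homog}.

\begin{Proposition}\label{tensors}
Let $\mathscr{A}$ be a strong $P_0$-tensor and $F(x)=\mathscr{A}x^{m-1}$. Then (a)--(f) hold iff $\mathscr{A}$ is a $Q$-tensor. In that case, $F'(x)$ is a $Q$-matrix for almost every $x$.
\end{Proposition}
{\bf Proof.} Statement (a) with $b=0$ says that $F\in Q$. Conversely, let $F\in Q$, so that $F\in R_0$ by Proposition \ref{homog}. Suppose that $\|x^k\|\to\infty$ and $\min\{x^k,F(x^k)\}$ is bounded. By homogeneity, any limit point $h$ of $x^k/\|x^k\|$ satisfies $\min\{h,F(h)\}=0$, a contradiction. So (f) holds. The last assertion follows from Theorem \ref{jacobian}(ii). \ep

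\vspace{2mm}
Third, a $P_0$-matrix is a $P$-matrix iff none of its principal minors is zero. We extend this criterion to tensors. For a nonempty set $S\subseteq[n]$, let $F^S:\R^S\to\R^S$ be the map of the principal sub-tensor indexed by $S$, i.e., $F^S(x_S):=F_S(x_S,0)$.

\begin{Theorem}\label{strongP}
A strong $P_0$-tensor is a strong $P$-tensor iff, for every nonempty $S\subseteq[n]$, the Jacobian determinant of $F^S$ is not the zero polynomial.
\end{Theorem}
{\bf Proof.} If $F$ is a $P$-function, each $F^S$ is injective and so has an open range. By Sard's theorem, its Jacobian determinant is not identically zero.

Conversely, assume that no such determinant vanishes identically. Each $F^S$ is a $P_0$-function, and a point where its Jacobian is nonsingular is isolated in its fibre. By Lemmas \ref{stable}, \ref{cycle} and \ref{parity}, the range of $F^S$ is dense.

Suppose that $F^S(h)=0$ with $h\neq0$. Replacing $S$ by the support of $h$, we may assume that no entry of $h$ is zero. By density, there is $y$ with $h_iF^S_i(y)>0$ for all $i\in S$. Then $(th,y)$ is a reversing pair for $F^S$ when $t$ is large, which is impossible. Hence every $F^S$ vanishes only at the origin.

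Now suppose that $x\neq y$ and $(x_i-y_i)(F_i(x)-F_i(y))\leq0$ for all $i$. Let $S:=\{i:x_i\neq y_i\}$, and define $G(\xi):=F_S(\xi,x_{[n]\setminus S})$ for $\xi\in\R^S$. This polynomial $P_0$-function has leading form $F^S$, so it is proper. By Theorem \ref{equations}, it is a homeomorphism. For small $\varepsilon>0$, the point
$$
\xi:=G^{-1}\big(G(x_S)-\varepsilon(x_S-y_S)\big)
$$
is close to $x_S$, and $(\xi,y_S)$ is a reversing pair for $G$. This contradiction shows that $F$ is a $P$-function. \ep

\section{Conclusions}

\hspace{4mm} We extended the theorem of Aganagi\'c and Cottle, and its tensor version by Huang, Suo and Wang, to all polynomial $P_0$-functions on $\R^n$. When imposed on all translates, the properties $Q$, $R_0$, $R$ and $ER$ are equivalent to each other and to the coercivity of the natural residual. This yields a solvability criterion which involves only the Jacobian matrices. For equations, we showed that solvability for all right-hand sides in an open set forces uniqueness for each of them.

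Three questions are not settled here. The first is whether $F\in Q$ alone implies $F\in R_0$ for an inhomogeneous polynomial $P_0$-function with $F(0)=0$; the converse fails by Example \ref{ex1}. The second is whether Theorems \ref{main} and \ref{equations} have a common extension to mixed complementarity problems. The third is what remains true when the $P_0$-property is assumed only on the orthant, since the parity argument in Proposition \ref{RtoP} uses it on the whole space.

\begin{thebibliography}{99}

\bibitem{ac} M. Aganagi\'c and R.W. Cottle, A note on $Q$-matrices, Math. Program. 16 (1979) 374--377.

\bibitem{bhw} X.-L. Bai, Z.-H. Huang and Y. Wang, Global uniqueness and solvability for tensor complementarity problems, J. Optim. Theory Appl. 170 (2016) 72--84.

\bibitem{br} A. Bia{\l}ynicki-Birula and M. Rosenlicht, Injective morphisms of real algebraic varieties, Proc. Amer. Math. Soc. 13 (1962) 200--203.

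\bibitem{bcr} J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

\bibitem{borel} A. Borel, Injective endomorphisms of algebraic varieties, Arch. Math. 20 (1969) 531--537.

\bibitem{bh} A. Borel and A. Haefliger, La classe d'homologie fondamentale d'un espace analytique, Bull. Soc. Math. France 89 (1961) 461--513.

\bibitem{ch} B. Chen and P.T. Harker, Smooth approximations to nonlinear complementarity problems, SIAM J. Optim. 7 (1997) 403--420.

\bibitem{cps} R.W. Cottle, J.-S. Pang and R.E. Stone, The Linear Complementarity Problem, Academic Press, Boston, 1992.

\bibitem{fk} F. Facchinei and C. Kanzow, Beyond monotonicity in regularization methods for nonlinear complementarity problems, SIAM J. Control Optim. 37 (1999) 1150--1161.

\bibitem{fp} F. Facchinei and J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York, 2003.

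\bibitem{gowda} M.S. Gowda, Polynomial complementarity problems, arXiv:1609.05267, 2016.

\bibitem{gs} M.S. Gowda and R. Sznajder, Weak univalence and connectedness of inverse images of continuous functions, Math. Oper. Res. 24 (1999) 255--261.

\bibitem{hsw} Z.-H. Huang, Y.-Y. Suo and J. Wang, On $Q$-tensors, arXiv:1509.03088, 2015.

\bibitem{mk} N. Megiddo and M. Kojima, On the existence and uniqueness of solutions in nonlinear complementarity theory, Math. Program. 12 (1977) 110--130.

\bibitem{more} J.J. Mor\'e, Coercivity conditions in nonlinear complementarity problems, SIAM Rev. 16 (1974) 1--16.

\bibitem{mr} J.J. Mor\'e and W.C. Rheinboldt, On $P$- and $S$-functions and related classes of $n$-dimensional nonlinear mappings, Linear Algebra Appl. 6 (1973) 45--68.

\bibitem{pn} T.-S. Pham and C.H. Nguyen, Complementary problems with polynomial data, arXiv:1908.00332, 2019.

\bibitem{rg} G. Ravindran and M.S. Gowda, Regularization of $P_0$-functions in box variational inequality problems, SIAM J. Optim. 11 (2000) 748--760.

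\bibitem{sq} Y. Song and L. Qi, Properties of tensor complementarity problem and some classes of structured tensors, arXiv:1412.0113, 2014.

\bibitem{sullivan} D. Sullivan, Combinatorial invariants of analytic spaces, in: Proceedings of Liverpool Singularities Symposium I, Lecture Notes in Math. 192, Springer, Berlin, 1971, 165--168.

\end{thebibliography}

\end{document}
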